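\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{\LARGE \bf High-Accuracy $H_\infty$-Optimal Estimation is PSPACE-Hard for Linear Systems with Many Delays in States, Outputs or Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complexity of $H_\infty$-optimal estimation when the number of delays is part of the input and all data, including the tolerance, are written in binary. First, we relate the optimal gain to the largest eigenvalue of an exponentially large scalar Toeplitz matrix. Next, we show that this eigenvalue can encode any quantified Boolean formula. We deduce that computing the optimal gain is PSPACE-hard, whether the delays occur only in the states, only in the outputs or only in the disturbances. With state delays, one sensor and one regulated output suffice. For stable plants with a given decay bound and independent sensor noise, we also give a polynomial-space algorithm, so for these plants the problem is PSPACE-complete. Finally, we consider estimators built from ODE states, delays and polynomial kernels, with a given stability margin. Their performance can be verified in coNP. Consequently, unless $\mathrm{PSPACE}=\Sigma_2^p$, those within $2^{-b}$ of the optimum cannot always have size polynomial in $b$ and the plant data, however they are designed. The lower bounds concern exponentially small tolerances, not a fixed number of digits.
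\end{abstract}

\section{Introduction}

An observer for a networked or transport process must work with signals that arrive late, often along many paths. For an Ordinary Differential Equation (ODE), the best achievable $H_\infty$ estimation gain can be found from a Riccati equation or a Linear Matrix Inequality (LMI) of the size of the plant. We ask whether anything comparable is possible for the Delay-Differential Equation (DDE)
{\small
\begin{align}
\dot x(t)&=A_0x(t)+Bw(t)+\sum_{i=1}^K\bmat{A_i&B_i}\bmat{x\\w}(t-\tau_i)\notag\\
z(t)&=C_1x(t)+D_1w(t)+\sum_{i=1}^K\bmat{C_{1i}&D_{1i}}\bmat{x\\w}(t-\tau_i)\notag\\
y(t)&=C_2x(t)+D_2w(t)+\sum_{i=1}^K\bmat{C_{2i}&D_{2i}}\bmat{x\\w}(t-\tau_i)
\label{eqn:plant}
\end{align}}%
with zero initial history. Here $x(t)\in\R^n$ is the state, $w$ the disturbance, $z$ the regulated output and $y$ the measurement. An estimator is a causal map from $y$ to $\hat z$. The optimal gain $\gamma_\star$ is the infimum, over all estimators, of the $L_2$-gain from $w$ to $\hat z-z$.

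Operator theory expresses $\gamma_\star$ as a norm~\cite{Sarason,FTZ}, and finite Riccati equations are available when each input and output channel has a single delay~\cite{MM}. For state delays, there are LMI conditions for DDE filters~\cite{FS} and sum-of-squares conditions for observers which also correct the history through a transport equation~\cite{PG}. Wu, Shivakumar, Peet and Hua~\cite{Wu} extend the latter ODE-PDE observers to all of Eq.~\eqref{eqn:plant} by means of a convex Linear Partial Integral Inequality (LPI). They report agreement with Pad\'e approximation to four decimals, and they measure the growth of computation time with $n$ and $K$. Such results raise the hope that $\gamma_\star$, and an estimator which nearly attains it, can be computed at a cost polynomial in the size of the data and the number of digits.

Some limits are known. Several robust stability problems for delay systems are NP-hard~\cite{TO}, as is deciding whether a sparse polynomial vanishes on the unit circle~\cite{Plaisted}; see also the survey~\cite{BT}. These results concern the search for one bad frequency or parameter value. They do not say whether synthesis, which is convex in the estimator, is any harder than analysis. They also leave open the possibility that a nearly optimal estimator always has a short description, which is merely expensive to find.

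Our first contribution is to show that computing $\gamma_\star$ to exponential accuracy is PSPACE-hard when $n$ and $K$ are part of the input (Theorem~\ref{thm:hard}). This holds for the delays $\tau_i=2^{i-1}$ and for each of the three kinds of delay separately. With state delays it holds for a stable feedforward plant with scalar $y$ and $z$. The reduction rests on a result of independent interest: deciding whether a scalar symmetric Toeplitz matrix, described by a short formula for its symbol, is negative semidefinite is PSPACE-hard (Theorem~\ref{thm:toeplitz}). Our second contribution is a matching polynomial-space algorithm for stable plants with a given decay bound and independent sensor noise (Theorem~\ref{thm:space}). Our third contribution concerns the estimator itself. Unless $\mathrm{PSPACE}=\Sigma_2^p$, exponential accuracy cannot always be reached by a network of states, delays and polynomial kernels whose data and stability margin have polynomial length (Theorem~\ref{thm:size}). This covers the observers of~\cite{Wu} with polynomial gains, and it allows unlimited design time.

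PSPACE-hardness is known for partially observed Markov decision processes~\cite{PT} and for high-precision eigenvalue problems on succinctly described sparse matrices~\cite{FL}. The latter is the closest earlier result, but it uses matrices whose entries depend freely on position. Time invariance forbids this here. To get around that restriction we combine three known ideas. The Fourier transform turns Toeplitz structure into Cauchy structure~\cite{GKO}. On widely separated scales the Hilbert transform imitates a martingale transform~\cite{Bourgain}. And AND-OR formulae can be expressed by linear constraints, as in span programs~\cite{KW}.

\subsection{Notation}
$H_2$ and $H_\infty$ are the Hardy spaces of the right half-plane, $\ii$ is the imaginary unit, and $\norm{w}_-$ is the norm of $w$ in $L_2(-\infty,0)$. A polynomial in $u$ is identified with the transfer function obtained from $u=e^{-s}$. A \emph{step signal} is constant between consecutive integers. For a polynomial $f$, $\norm f$ is the Euclidean norm of its coefficients, and $\int g$ is the mean of $g$ over the unit circle. The degree of a Laurent polynomial is its largest absolute exponent.

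A \emph{formula} is an expression built from monomials $cu^\nu$ by addition and multiplication, without reuse of subexpressions, where $c\in\mathbb Q$ and $\nu\in\mathbb Z$ are written in binary. The symbol $\poly$ denotes a quantity polynomially bounded in the length of the input, and constants in $O(\cdot)$ are absolute. PSPACE is the class of problems solvable in polynomial space, and $\Sigma_2^p$ is the second level of the polynomial hierarchy~\cite{Stockmeyer}.

\section{Toeplitz Representation of the Optimal Gain}
In this section we state the computational problem and connect it with an eigenvalue problem.

\subsection{The Gain Problem}
We call the plant~\eqref{eqn:plant} \emph{admissible} if its matrices and delays are rational and the following two conditions hold.
\begin{enumerate}
\item The disturbance is $w=(w_p,v)$, where $v$ enters only through a term $\sigma v(t)$ in $y(t)$, with $\sigma>0$.
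\item The data include an integer $\Lambda$, in binary, such that the fundamental solution $X$ of the state equation satisfies $\norm{X(t)}\le\Lambda e^{-t/\Lambda}$ for $t\ge0$.
\end{enumerate}
In the \emph{gain problem} we are given an admissible plant and rationals $\alpha<\beta$, with the promise that $\gamma_\star\le\alpha$ or $\gamma_\star\ge\beta$. We must decide which case holds.

Let $G_z$ and $G_y$ be the transfer functions from $w$ to $z$ and to $y$. The following classical fact is derived in the Appendix.

\begin{lem}\label{lem:dual}
Suppose $G_z,G_y\in H_\infty$ are real and $G_yG_y^*\ge\sigma^2I$ on the imaginary axis for some $\sigma>0$. Then
\begin{equation}\label{eqn:dual}
\gamma_\star=\sup\{\norm{G_zw}_-:\ \norm w_-\le1,\ \norm{G_yw}_-=0\},
\end{equation}
and $\norm{G_z-FG_y}_\infty=\gamma_\star$ for some real $F\in H_\infty$.
\end{lem}

In particular, nonlinear and time-varying estimators do not lower the optimal gain.

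\subsection{Representing Toeplitz Eigenvalues as Optimal Gains}
A \emph{symbol} is a real Laurent polynomial $h$ with $h(u)=h(1/u)$. Let $T_N(h)$ be the symmetric Toeplitz matrix of the form $\int h|f|^2$ on real polynomials $f$ of degree less than $N$, and let $\lambda_N(h)$ be its largest eigenvalue.

\begin{lem}\label{lem:ideal}
Let $h$ be a symbol with $|h|\le\bar h$ on the unit circle, where $\bar h\ge1$, and let $\nu\ge\deg h$ be an integer. Put $\epsilon=1/(16N\bar h^2)$ and $\kappa=\epsilon/(8N)$. Let $\gamma_0$ be the optimal gain of the scalar-input plant
\begin{equation}\label{eqn:ideal}
\mbf G=\bmat{G_z\\G_y}=u^\nu\bmat{1+\epsilon h(u)\\u^N}.
\end{equation}
If $\lambda_N(h)\le0$, then $\gamma_0\le1+\kappa$. If $\lambda_N(h)\ge1/(2N)$, then $\gamma_0\ge1+4\kappa$. Moreover $\gamma_0\le2$, the supremum~\eqref{eqn:dual} is attained at a step signal, and there is an optimal estimator $F_0$ with $\norm{F_0}_\infty\le4$.
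\end{lem}

\begin{proof}
Let $T=\nu+N$. The constraint in~\eqref{eqn:dual} says that $w$ vanishes before time $-T$. All delays are integers, so times with different fractional parts do not interact. Hence $\gamma_0$ is the norm of the $T\times T$ lower triangular Toeplitz matrix of $G_z$, and it is attained at a step signal.

Equivalently, $\gamma_0$ is the norm of the matrix of multiplication by $1+\epsilon h$, with columns indexed by $[0,T)$ and rows by $[-\nu,N)$. Split off the indices $[0,N)$ from both sets. The leading block is $I+\epsilon T_N(h)\ge0$, and the other three blocks have norm at most $\epsilon\bar h\le1/2$. Thus $\gamma_0\ge1+\epsilon\lambda_N(h)$, which gives the second claim. If $\lambda_N(h)\le0$, then
\[
\gamma_0\le\left\lVert\bmat{1&\epsilon\bar h\\\epsilon\bar h&1/2}\right\rVert\le1+2\epsilon^2\bar h^2=1+\kappa.
\]
Finally, $\gamma_0\le\norm{G_z}_\infty\le2$. Since $|G_y|=1$ on the axis, $\norm{F_0}_\infty\le\norm{G_z}_\infty+\gamma_0\le4$.
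\end{proof}

\section{Hardness of Scalar Toeplitz Eigenvalues}
Consider a quantified Boolean sentence
\[
\Phi=\mathsf Q_1a_1\cdots\mathsf Q_ma_m\ \varphi(a),\qquad a\in\{\pm1\}^m,
\]
where $\varphi$ is a conjunction of $\ell$ clauses with at most three literals each. Deciding whether $\Phi$ is true is PSPACE-complete~\cite{Stockmeyer}. Let $\mcl E$ be the set of indices of the existential quantifiers. Let $V(a)$ be the number of violated clauses, written as a sum of $\ell$ products of factors $(1\pm a_k)/2$. On $[-1,1]^m$, this polynomial takes values in $[0,\ell]$ and has Lipschitz constant $O(\ell)$ in the maximum norm. Fix
\[
\mu=\mu_0(m+\ell),\qquad M=2^\mu,\qquad N=M^{m+1}/2,
\]
where $\mu_0$ is a sufficiently large absolute integer.

\subsection{Placing a Game Tree on the Unit Circle}
Put $a_0=1$ and, for $0\le k\le m+1$, define
\[
\zeta_k(a)=\exp\Big(2\pi\ii\sum_{0\le j<k}a_jM^{-j-1}\Big),\quad u_a=\zeta_{m+1}(a).
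\]
For $k\le m$ we call $\zeta_k(a)$ a \emph{node}. It depends only on $a_1,\dots,a_{k-1}$, and it determines them. The nodes with $k\ge1$ lie in the open upper half-plane. We call the points $u_a$ and $\bar u_a$ the \emph{leaves}. They satisfy $u^N=-1$. The node $\zeta_k(a)$ belongs to $Z_k$, where
\[
Z_0=\{1\},\qquad Z_k=\{\zeta:\zeta^{M^k/2}=-1\}\quad(1\le k\le m).
\]
These are disjoint sets of $N$th roots of unity.

Let $\mcl E_0=\mcl E\cup\{0\}$, and let $Z_*$ consist of the $N$th roots of unity outside $\bigcup_{k\in\mcl E_0}Z_k$. For a polynomial $f$ of degree less than $N$, define
\[
c(\zeta)=\frac{M^{k+1}}{N}f(\zeta)\qquad(\zeta\in Z_k,\ k\in\mcl E_0).
\]
Write $\norm c$ for the Euclidean norm of this vector, and put $\norm f_*^2=\sum_{\zeta\in Z_*}|f(\zeta)|^2$. The next lemma says that if $f$ is small on $Z_*$, then its values at the leaves are nearly those of a martingale which moves only at existential steps.

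\begin{lem}\label{lem:tree}
For every such $f$ and every $a\in\{\pm1\}^m$,
\begin{equation}\label{eqn:tree}
\Big|\ii\pi f(u_a)+\sum_{k\in\mcl E_0}a_kc(\zeta_k(a))\Big|\le O\Big(\frac mM\Big)\norm c+\pi\norm f_*.
\end{equation}
\end{lem}

\begin{proof}
Since $u_a^N=-1$, Lagrange interpolation gives
\[
f(u_a)=\sum_{\zeta^N=1}\frac{2}{N(1-u_a/\zeta)}\,f(\zeta).
\]
By Parseval's identity the coefficients in this sum have Euclidean norm one. Hence $Z_*$ contributes at most $\norm f_*$.

Let $\zeta\in Z_k$ with $k\in\mcl E_0$, and write $u_a/\zeta=e^{2\pi\ii t}$ with $|t|\le1/2$. The coefficient of $c(\zeta)$ in $-\ii\pi f(u_a)$ is
\[
\pi M^{-k-1}(\cot\pi t-\ii).
\]
If $\zeta=\zeta_k(a)$, then $t=a_kM^{-k-1}(1+O(1/M))$, so this coefficient is $a_k+O(1/M)$.

For $k\ge1$, the other points of $Z_k$ are spaced $2M^{-k}$ apart in $t$. The $j$th nearest on either side therefore has $|t|\ge jM^{-k}$, and its coefficient has modulus
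\[
\pi M^{-k-1}/|\sin\pi t|\le\pi/(2jM).
\]
Thus the errors in the coefficients have Euclidean norm $O(1/M)$ on each $Z_k$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Selecting the Falsifying Leaves}
We next construct a short formula which recognizes the leaves at which $\varphi$ fails.

\begin{lem}\label{lem:select}
One can construct in polynomial time a formula for a symbol $W$ such that $0\le W\le\ell^2$ on the unit circle and
\begin{enumerate}
\item $W(u_a)\ge1/4$ if $\varphi(a)$ is false;
\item $W(u_a)=O(\ell^2/M^2)$ if $\varphi(a)$ is true;
\item $W(u)\le\ell^2N^{-4}$ if $u^N=-1$ and $u$ is not a leaf.
\end{enumerate}
\end{lem}

\begin{proof}
The leaves are exactly the points $\exp(2\pi\ii\sum_{k=0}^mb_kM^{-k-1})$ with $b\in\{\pm1\}^{m+1}$. Let $J=\mu(m+1)$, so that $N=2^{J-1}$. Write each $j\in\{0,\dots,J-1\}$ uniquely as $j=\mu(k+1)-i$, with $0\le k\le m$ and $1\le i\le\mu$. At a leaf,
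\begin{equation}\label{eqn:digits}
u^{2^j}=\exp(2\pi\ii\,b_k2^{-i})+O(1/M).
\end{equation}
Choose a rational $\rho_j\in[-1,1]$ with $O(\mu)$ bits within $1/M$ of $\cos(2\pi2^{-i})$, and define
\[
S(u)=1-\frac1{4J}\sum_{j=0}^{J-1}\big(\operatorname{Re}u^{2^j}-\rho_j\big)^2.
\]
Then $0\le S\le1$ on the circle, and $S\ge1-O(M^{-2})$ at the leaves.

Suppose $u^N=-1$ and $u$ is not a leaf. The statement ``$u^{2^j}$ is the $2^j$th power of a leaf'' holds for $j=J-1$ and fails for $j=0$. Choose $j$ such that it fails for $j$ and holds for $j+1$. Then $u^{2^j}=-\tilde u^{2^j}$ for some leaf $\tilde u$. The index $i$ belonging to $j$ is not $2$, because in that case changing the sign of $b_k$ would change the sign of $\tilde u^{2^j}$. Hence $|\cos(2\pi2^{-i})|\ge1/\sqrt2$. By~\eqref{eqn:digits}, the $j$th square in $S(u)$ is at least one, so $S(u)\le1-1/(4J)$.

It follows that $S^{16J^2}\le e^{-4J}\le N^{-4}$ at these points. At the leaves, $S^{16J^2}\ge1-O(J^2/M^2)\ge1/2$.

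Next let $\chi_k(u)=\operatorname{Im}(u^{M/4})\operatorname{Im}(u^{M^{k+1}/4})$ for $1\le k\le m$. By~\eqref{eqn:digits} with $i=2$, we have $\chi_k(u_a)=a_k+O(1/M)$. On the circle, $S$ and the $\chi_k$ are symbols with rational coefficients. Therefore
\[
W=S^{16J^2}\,V(\chi_1,\dots,\chi_m)^2
\]
has the required properties. Writing the powers as repeated products gives a formula of polynomial length.
\end{proof}

\subsection{The Reduction}
\begin{thm}\label{thm:toeplitz}
Given $\Phi$, one can construct in polynomial time an integer $N$, in binary, and a formula for a symbol $h$ such that $\lambda_N(h)\le0$ if $\Phi$ is false and $\lambda_N(h)\ge1/(2N)$ if $\Phi$ is true.
\end{thm}

\begin{proof}
On real polynomials of degree less than $N$, define $\mcl W[f]=\sum_{u^N=-1}W(u)|f(u)|^2$ and
\[
\mcl H[f]=c(1)^2-\frac{\norm c^2}{4\cdot8^m}-120\big(\norm f_*^2+\mcl W[f]\big).
\]

\emph{The form is Toeplitz.} Choose $r=\poly$ with $2^r>N+\deg W$, and let
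\[
D(u)=\sum_{|j|<2^r}u^j=\prod_{i=0}^{r-1}(1+u^{2^i})+\prod_{i=0}^{r-1}(1+u^{-2^i})-1.
\]
For every $q\ge1$ and every Laurent polynomial $g$ of degree less than $2^r$,
\[
\sum_{u^q=\pm1}g(u)=q\int g(u)D(\pm u^q),
\]
as one checks on monomials. The sum over $Z_*$ is the sum over $u^N=1$ minus the sums over $Z_k$, $k\in\mcl E_0$. So $\mcl H$ is a rational combination of $O(m)$ sums of this kind, with $g=|f|^2$ or $g=W|f|^2$. Hence $\mcl H[f]=\int h|f|^2$ for a symbol $h$ with a formula of polynomial length.

\emph{Suppose $\Phi$ is false.} Draw $a$ at random as follows. The existential variables are independent fair signs, and the universal variables follow a winning strategy of the universal player. Then $\varphi(a)$ is always false. For $k\in\mcl E$, the sign $a_k$ is independent of $\zeta_k(a)$, so $a_kc(\zeta_k(a))$ has mean zero. Taking means in~\eqref{eqn:tree} gives
\[
|c(1)|\le\pi\max_{\varphi(a)\ \mathrm{false}}|f(u_a)|+\pi\norm f_*+O(m/M)\norm c.
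\]
By Lemma~\ref{lem:select}, the square of the maximum is at most $4\mcl W[f]$. Thus
\[
c(1)^2\le12\pi^2\mcl W[f]+3\pi^2\norm f_*^2+O(m^2/M^2)\norm c^2.
\]
Since $12\pi^2<120$ and $\mu_0$ is large, $\mcl H[f]\le0$ for every $f$.

\emph{Suppose $\Phi$ is true.} Let $s_k(a_1,\dots,a_{k-1})\in\{\pm1\}$, $k\in\mcl E$, be a winning existential strategy, and put
\[
p_k(a)=\prod_{j\in\mcl E,\ j\le k}(1+a_js_j).
\]
If $p_m(a)\ne0$, then $a$ follows the strategy, so $\varphi(a)$ is true.

Define $f$ by its values at the $N$th roots of unity. Set $c(1)=1$. For $k\in\mcl E$, set $c=s_kp_{k-1}$ at each node $\zeta_k(a)$ and at its conjugate. Let $f$ vanish at all remaining roots. Then $f$ is real, $\norm f_*=0$, and
\[
\norm c^2\le1+2\sum_{k=1}^m2^{k-1}4^{k-1}\le8^m.
\]
Parseval's identity gives
\[
\sum_{u^N=-1}|f(u)|^2=N\norm f^2=\sum_{\zeta^N=1}|f(\zeta)|^2\le\frac{N^28^m}{M^2}\le N^2.
\]

The sum in~\eqref{eqn:tree} telescopes to $p_m(a)$. Hence $|f(u_a)|^2=O(m^28^m/M^2)$ when $\varphi(a)$ is false, and $|f(u_a)|^2=O(4^m)$ always. The conjugate leaves give the same values of $W|f|^2$. The three parts of Lemma~\ref{lem:select} now yield
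\[
\mcl W[f]\le O(\ell^2m^216^m/M^2)+\ell^2/N^2\le1/480.
\]
Therefore $\mcl H[f]\ge1-\frac14-\frac14=\frac12$, while $\norm f^2\le N$.
\end{proof}

\section{Complexity of Estimation for Time-Delay Systems}
We now realize the plant of Lemma~\ref{lem:ideal} as a DDE, prove the matching upper bound, and draw the consequence for the size of estimators.

\subsection{Applying Theorem~\ref{thm:toeplitz} to Time-Delay Systems}
\begin{thm}\label{thm:hard}
The gain problem is PSPACE-hard under polynomial-time many-one reductions. It remains so when $\tau_i=2^{i-1}$, $D_1=0$, and the only nonzero delayed coefficients are those in any one of the following classes:
\begin{itemize}
\item[(S)] the matrices $A_i$, with $w_p$, $y$ and $z$ all scalar;
\item[(O)] the matrices $C_{1i}$ and $C_{2i}$;
\item[(D)] the matrices $B_i$.
\end{itemize}
In these instances $n$ and $K$ grow with the input, and $\beta-\alpha$ is exponentially small.
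\end{thm}

\begin{proof}
Given $\Phi$, take $N$ and $h$ from Theorem~\ref{thm:toeplitz}. A bound $\bar h\le2^{\poly}$ is obtained by replacing each monomial in the formula by the absolute value of its coefficient. Apply Lemma~\ref{lem:cascade} in the Appendix to $1+\epsilon h$. It gives $\nu$ and a factorization $\mbf G=R_d\cdots R_1$ of the plant~\eqref{eqn:ideal}, in which every $R_j$ is affine in the delays $e^{-s2^{i-1}}$.

In each class we construct an admissible plant with $|\gamma_\star-\gamma_0|\le\kappa$. By Lemma~\ref{lem:ideal}, the thresholds $\alpha=1+2\kappa$ and $\beta=1+3\kappa$ then separate false sentences from true ones.

\emph{Adding lags and noise.} Let $\mbf G'$ be a plant which is polynomial in $u$. Suppose it has an estimator $F'\in H_\infty$ with gain at most $\gamma_0$. Suppose also that some step input of norm at most one gives $\norm y_-=0$ and $\norm z_-\ge\gamma_0-\kappa/2$. Let $\phi(s)=1/(1+\eta s)$. We claim that the plant $\phi^j\mbf G'$, with $\sigma v$ added to the measurement, satisfies
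\begin{equation}\label{eqn:smooth}
\gamma_0-\frac\kappa2-2\sqrt{j\eta}\,\norm{\mbf G'}_\infty\le\gamma_\star\le\gamma_0+\sigma\norm{F'}_\infty.
\end{equation}
For the upper bound use $F'$ and $\norm\phi_\infty=1$. For the lower bound use the same step input with $v=0$, so that $y$ still vanishes on the past. A step signal satisfies $\norm{z-z(\cdot-t)}\le2\sqrt t\norm z$ for all $t\ge0$. Moreover $\phi^j$ is an average of delays with mean $j\eta$. So filtering changes $z$ by at most $2\sqrt{j\eta}\norm z$, and Lemma~\ref{lem:dual} gives the claim.

When $j$, $\norm{\mbf G'}_\infty$ and $\norm{F'}_\infty$ have known bounds $2^{\poly}$, we can therefore choose rational $\eta,\sigma>0$ of polynomial length for which $|\gamma_\star-\gamma_0|\le\kappa$.

\emph{Class (S).} Take
\begin{align*}
\eta\dot x_0&=-x_0+w_p,\\
\eta\dot x_j&=-x_j+R_jx_{j-1}\quad(1\le j\le d),\qquad\bmat{z\\y}=x_d+\bmat{0\\\sigma v}.
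\end{align*}
The transfer function from $w_p$ is $\phi^{d+1}\mbf G$. Hence~\eqref{eqn:smooth} applies with $\mbf G'=\mbf G$ and $F'=F_0$.

\emph{Classes (O) and (D).} Here we use additional sensors to enforce the equations of the cascade. Let $\bar R\ge1$ be an integer bound for all $\norm{R_j}_\infty$, and put $\theta=\kappa/(8\bar R)$. Define $\mbf G'$, with input $(w_0,\dots,w_d)$ and measurement $(y_0,\dots,y_d)$, by
\[
\bmat{z\\y_0}=\theta^{-d}w_d,\qquad y_j=w_j-\theta R_jw_{j-1}\quad(1\le j\le d).
\]
This plant is affine in the delays, and
\[
\bmat{z\\y_0}=\mbf Gw_0+\bmat{g_1\\g_2},\qquad\bmat{g_1\\g_2}=\sum_{j=1}^d\theta^{-j}R_d\cdots R_{j+1}y_j.
\]
The estimator $\hat z=g_1+F_0(y_0-g_2)$ has gain $\gamma_0$ and norm at most $2^{\poly}$.

Now let $w_0$ be the maximizing step signal of Lemma~\ref{lem:ideal}, and put $w_j=\theta R_jw_{j-1}$. Then $y$ vanishes on the past, $\norm z_-=\gamma_0$, and $\norm w\le1+\kappa/4$. After normalization, $\norm z_-\ge\gamma_0-\kappa/2$. So~\eqref{eqn:smooth} applies to $\phi\mbf G'$. It is realized in class (O) by $\eta\dot x=-x+w_p$ with outputs $\mbf G'x$. It is realized in class (D) by $\eta\dot x=-x+\mbf G'w_p$ with outputs $x$. In both cases $\sigma v$ is added to $y$.

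\emph{The decay bound.} In every class, the entries of $X(t)$ are combinations of delayed copies of $(t/\eta)^je^{-t/\eta}/j!$ with $j\le d$. The delays and the sum of the absolute coefficients have computable bounds $2^{\poly}$. This gives a valid $\Lambda$ of polynomial length.
\end{proof}

Estimation is the special case of output feedback in which the control $\hat z$ enters only the regulated output. So the same lower bound holds for $H_\infty$-optimal output feedback with delays.

\subsection{Computing the Optimal Gain in Polynomial Space}
\begin{thm}\label{thm:space}
For an admissible plant, $\gamma_\star$ can be computed to within $2^{-b}$ in space polynomial in $b$ and the length of the data. Hence the gain problem is PSPACE-complete, and it remains so in each of the classes (S), (O) and (D).
\end{thm}

\begin{proof}
In this proof $\poly$ may also depend on $b$. Let $\mcl G$ be the operator from $w_p$ to $(z,y-\sigma v)$. For $g\ge0$, put $\mcl J=\operatorname{diag}(I,-g\sigma^{-2}I)$ and
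\[
\lambda(g)=\sup_{\norm{w_p}_-=1}\langle\mcl Gw_p,\mcl J\mcl Gw_p\rangle_{L_2(-\infty,0)}.
\]
The constraint in~\eqref{eqn:dual} determines $v$ from $w_p$, so $\lambda(\gamma_\star^2)=\gamma_\star^2$. Since $\lambda$ is nonincreasing, $\lambda(g)-g$ has the sign of $\gamma_\star^2-g$ and at least its modulus. By bisection it suffices to compute $\lambda(g)$, for rational $g\le2^{\poly}$, to a prescribed accuracy $2^{-\poly}$.

\emph{Discretization.} Write $\mcl G=\mcl D+\mcl K$, where $\mcl D$ is the delayed feedthrough and $\mcl K$ is convolution with a function $k$. This function is a finite sum of shifts of $X$ multiplied by coefficient matrices. By the decay bound and the state equation, both $\int_0^\infty(1+t)\norm{k(t)}dt$ and the total variation of $k$ on $\R$ are at most some computable $\Lambda_1\le2^{\poly}$.

Choose a small step $\delta$ which divides all delays. Let $\Pi$ be the orthogonal projection onto functions constant on the intervals $[j\delta,(j+1)\delta)$. It commutes with $\mcl D$. Poincar\'e's inequality, applied to $\mcl K$ and its adjoint, gives $\norm{\mcl K-\Pi\mcl K\Pi}\le2\delta\Lambda_1$. On the range of $\Pi$, the operator $\Pi\mcl K\Pi$ is discrete convolution with
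\[
k_j=\int_0^\infty k(t)\max(0,1-|t/\delta-j|)\,dt,\qquad j\ge0.
\]
Discard the terms with $j>r$, where $r\delta\ge\max_i\tau_i$. The additional error is at most $\Lambda_1/(r\delta)$. Both errors are small enough for suitable $1/\delta$ and $r$ of size $2^{\poly}$.

The approximating operator commutes with $\Pi$. So the resulting value of $\lambda(g)$ is the larger of two numbers. One comes from $\mcl D$ and the $k_j$ on the range of $\Pi$, and the other from $\mcl D$ alone on its complement. Each is the supremum of the spectrum of a symmetric block matrix
\[
Q_{ij}=\sum_{l=0}^{\min(i,j)}\Gamma_{i-l}^T\mcl J\Gamma_{j-l},\qquad i,j\ge0,
\]
where $(\Gamma_j)$ is the relevant discrete impulse response, supported in $[0,r]$. We have $Q_{ij}=0$ for $|i-j|>r$, and $Q_{ij}$ depends only on $i-j$ when $i,j\ge r$. Also $\sum_j\norm{Q_{ij}}\le\Lambda_2$ for some $\Lambda_2\le2^{\poly}$.

\emph{Truncation.} Cut the index set into windows of length $L>r$, of which the first may be shorter, and delete the entries joining different windows. Averaging over the $L$ offsets of the cuts multiplies $Q_{ij}$ by $1-|i-j|/L$. This changes $Q$ by at most $\Lambda_2r/L$ in norm. Every window equals a principal submatrix of the leading section with $r+L$ block rows. Hence the largest eigenvalue of that section is within $\Lambda_2r/L$ of the supremum of the spectrum. Some $L\le2^{\poly}$ suffices.

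\emph{Evaluation.} With $\operatorname{sinc}t=(\sin t)/t$ and $\hat k$ the Laplace transform of $k$,
\[
k_j=\frac\delta{2\pi}\int_{\R}\hat k(\ii\omega)\operatorname{sinc}^2(\omega\delta/2)e^{\ii\omega j\delta}d\omega.
\]
The resolvent of the state equation has norm at most $\Lambda^2$, so the integrand can be evaluated to polynomially many bits in polynomial time. It has Lipschitz constant at most $2^{\poly}$ and is bounded by $2^{\poly}/(1+\omega^2)$. A Riemann sum with $2^{\poly}$ terms therefore gives $k_j$ in polynomial space, and a further summation gives $Q_{ij}$.

After rounding, shifting and scaling, we have a positive semidefinite integer matrix $Y$ of order $q\le2^{\poly}$, whose entries have polynomial length and are computable in polynomial space. Now
\[
\lambda_{\max}(Y)\le(\operatorname{tr}Y^\nu)^{1/\nu}\le q^{1/\nu}\lambda_{\max}(Y).
\]
So it suffices to compare $\operatorname{tr}Y^\nu$ with $\nu$th powers of integers, for one $\nu\le2^{\poly}$. Integer matrix powers with unary exponent can be computed by logspace-uniform circuits of depth $O(\log^2 L_0)$ on inputs of length $L_0$~\cite{Cook}, and hence in space $O(\log^2L_0)$~\cite{Borodin}. Here $L_0\le2^{\poly}$. Recomputing each input bit when it is needed, we use polynomial space in total.
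\end{proof}

\subsection{The Size of Nearly Optimal Estimators}
A \emph{finite estimator} is a transfer function
\[
F(s)=C_F(I-A_F(s))^{-1}B_F,
\]
where $B_F$ and $C_F$ are rational matrices and each entry of $A_F(s)$ is a finite sum of terms
\[
ce^{-s\tau},\qquad\frac{ce^{-s\tau}}{s+1},\qquad c\int_0^\tau t^je^{-st}dt.
\]
Here $c$ and $\tau\ge0$ are rational, and $j$ is written in unary. The description includes an integer $\Lambda_F$, in binary, which bounds $\norm{(I-A_F(s))^{-1}}$ on the closed right half-plane. The \emph{size} of the estimator is the length of this description.

An equation $\dot\xi=g$ can be written as $\xi=(\xi+g)/(s+1)$. So the class includes exponentially stable ODE and retarded DDE filters with rational data and any number of states and delays. It also includes stable observers of the form used in~\cite{Wu} with rational data and polynomial gains, because integrating their transport equations produces terms of the third kind.

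By Lemma~\ref{lem:verify} in the Appendix, checking the gain of a finite estimator is in coNP, even with an exponentially small tolerance. Together with Theorem~\ref{thm:hard}, this gives the following.

\begin{thm}\label{thm:size}
Fix one of the classes (S), (O), (D). Suppose there is a polynomial $P$ with the following property. For every admissible plant of data length $L$ in this class and every integer $b\ge1$, some finite estimator of size at most $P(L+b)$ has gain at most $\gamma_\star+2^{-b}$. Then $\mathrm{PSPACE}=\Sigma_2^p$, and the polynomial hierarchy collapses.
\end{thm}

\begin{proof}
Given $\Phi$, construct the plant and the thresholds $\alpha<\beta$ of Theorem~\ref{thm:hard}. Put $\alpha'=(\alpha+\beta)/2$ and choose $b=\poly$ with $2^{-b}\le\alpha'-\alpha$. Apply the test of Lemma~\ref{lem:verify} with thresholds $\alpha'$ and $\beta$.

If $\Phi$ is false, then $\gamma_\star\le\alpha$. By hypothesis, some description of polynomial length passes the test at every grid point. Conversely, if any description passes at every grid point, then $\gamma_\star<\beta$, so $\Phi$ is false. Falsity of $\Phi$ is thus expressed by one existential and one universal quantifier over strings of polynomial length, followed by a polynomial-time test. This places a PSPACE-complete problem in $\Sigma_2^p$.
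\end{proof}

\section{Examples}
The first example shows how the plant records the order of the quantifiers. The second explains why the tolerance is small.

\paragraph{Example 1} Let $\varphi$ be the condition $a_1=a_2$. By Lemma~\ref{lem:tree}, a polynomial which vanishes on $Z_*$ has leaf values approximately proportional to
\begin{align*}
&c(1)+a_2\,c(\zeta_2(a))&&\text{for the prefix }\forall a_1\exists a_2,\\
&c(1)+a_1\,c(\zeta_1(a))&&\text{for the prefix }\exists a_1\forall a_2.
\end{align*}
In the first case $\zeta_2(a)$ determines $a_1$. We can produce the function $1+a_1a_2$, which vanishes at both falsifying assignments and has $c(1)=1$. The corresponding polynomial describes a disturbance which is invisible to the sensor before time zero and is amplified by at least $1+4\kappa$ in the plant~\eqref{eqn:ideal}. In the second case $\zeta_1(a)$ is a single point. Vanishing at $(1,-1)$ and $(-1,1)$ forces $c(1)=0$, and no such disturbance exists.

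\paragraph{Example 2} Consider any scalar plant $z=G(u)w$, $y=u^Tw$, where the polynomial $G$ is given by a formula and $T\ge2$ is written in binary. As in Lemma~\ref{lem:ideal}, its optimal gain is the norm of a $T\times T$ Toeplitz matrix $Y$, and
\[
\norm Y\le\big(\operatorname{tr}(Y^*Y)^\nu\big)^{1/(2\nu)}\le T^{1/(2\nu)}\norm Y.
\]
Relative accuracy $1/j$ needs only $\nu=O(j\log T)$. For $j=\poly$, the trace is an exponentially long sum of polynomial-time computable rationals with a common denominator. It can therefore be evaluated with a $\#\mathrm P$ oracle. So for these plants, inverse-polynomial relative accuracy is not PSPACE-hard unless $\mathrm{PSPACE}=\mathrm P^{\#\mathrm P}$. Our theorems likewise do not conflict with the good accuracy of low-degree LPIs on small examples.

\section{Conclusion}
We have shown that computing the optimal $H_\infty$ estimation gain to exponential accuracy is PSPACE-complete for stable plants with arbitrarily many binary-encoded delays, a given decay bound and independent sensor noise. For these plants, checking a given finite estimator is in coNP. The difference comes from causality, which couples frequencies across many scales and allows them to represent a game tree. Unless $\mathrm{PSPACE}=\Sigma_2^p$, the difficulty cannot be removed by a better design method, because finite estimators of polynomial size cannot always reach this accuracy. The lower bounds do not cover a fixed number of delays or a fixed number of digits, and the upper bound does not cover unstable plants or noise-free sensors.

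\begin{appendix}
\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
A causal estimator of finite gain returns zero as long as its measurement is zero. So it makes the error $\norm{G_zw}_-$ on the past for every input admitted in~\eqref{eqn:dual}. Hence $\gamma_\star$ is at least the supremum.

For the converse we use the following form of the commutant lifting theorem~\cite{Sarason,FF}. If $E\in H_\infty$ and $U$ is inner, then $\min_{Q\in H_\infty}\norm{E-UQ}_\infty$ exists and equals the norm of the map $f\mapsto P_{H_2\ominus UH_2}Ef$ on $H_2$.

Take $E=G_z^T$ and the inner-outer factorization $G_y^T=UO$. The assumption on $G_y$ makes $O$ invertible in $H_\infty$. The minimum is therefore $\min_F\norm{G_z-FG_y}_\infty$. After time reversal, the adjoint of multiplication by $G^T$ on $H_2$ is the action of $G$ on $L_2(-\infty,0)$. Thus $H_2\ominus UH_2$ becomes the space of inputs with $\norm{G_yw}_-=0$. The norm of the adjoint map is then the supremum in~\eqref{eqn:dual}. Averaging $F(s)$ with $\overline{F(\bar s)}$ gives a real minimizer.
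\end{proof}

\subsection{Converting a Formula to a Cascade}
\begin{lem}\label{lem:cascade}
Given a formula for a Laurent polynomial $g$ and an integer $N\ge1$ in binary, one can compute in polynomial time an integer $\nu\ge\deg g$ and matrices $R_j(u)=R_{j0}+\sum_{i=1}^KR_{ji}u^{2^{i-1}}$ with rational coefficients such that
\[
u^\nu\bmat{g\\u^N}=R_d\cdots R_1.
\]
\end{lem}

\begin{proof}
By induction, a formula with $k$ monomials is a product of at most $2k-1$ matrices with monomial entries, each with at most $k$ rows and columns. For a product of two formulae, concatenate the two lists. For a sum, pad the shorter list with scalar factors $1$, form block diagonal matrices, and multiply by $\bmat{1&1}$ on the left and by its transpose on the right. The same step without the left factor stacks $g$ and $u^N$.

Multiply every factor by $u^e$, where $e$ is the largest absolute exponent in any factor. Let $\nu$ be $e$ times the number of factors. Each factor now has the form $L\operatorname{diag}(u^{\nu_1},u^{\nu_2},\dots)L'$, with constant $L,L'$ and $\nu_i\ge0$. Finally, split the diagonal matrix according to the binary digits of the $\nu_i$.
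\end{proof}

\subsection{Verifying a Finite Estimator}
\begin{lem}\label{lem:verify}
Given an admissible plant, a purported description of a finite estimator and rationals $\alpha<\beta$, one can define a grid of points of polynomial length and a polynomial-time test with the following properties. If the description is valid and the gain is at most $\alpha$, the test passes at every grid point. If the test passes at every grid point, then $F\in H_\infty$ and the gain is less than $\beta$.
\end{lem}

\begin{proof}
On the closed right half-plane, the function $\Psi=(A_F,G_z,G_y)$ has norm and Lipschitz constant at most $2^{\poly}$. For the plant this follows from the bounds on $k$ in the proof of Theorem~\ref{thm:space}. Let $1/\delta$ be a common denominator of all delays. Then $\Psi$ is a polynomial in $e^{-\delta s}$ plus a remainder bounded by $2^{\poly}/|s|$.

Fix a tolerance $2^{-\poly}$ and a sufficiently large $\Omega\le2^{\poly}$. Given $s$, lower its real part to $\Omega$ if it is larger. If $|\operatorname{Im}s|>\Omega$, shift $s$ by a multiple of $2\pi\ii/\delta$ so that $|\operatorname{Im}s|\in[\Omega,\Omega+2\pi/\delta]$. Then round to a sufficiently fine rational grid. These operations change $\Psi(s)$ by at most the tolerance. At each grid point, $\Psi$ can be evaluated to polynomially many bits in polynomial time.

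The test checks, with sufficient numerical precision, that the least singular value of $I-A_F(s)$ exceeds $1/(2\Lambda_F)$ and that $\norm{G_z(s)-F(s)G_y(s)}<(\alpha+\beta)/2$. A valid estimator with gain at most $\alpha$ passes, by the maximum principle. Conversely, suppose every grid point passes. For a small enough tolerance, $\norm{(I-A_F)^{-1}}\le4\Lambda_F$ throughout the half-plane, so $F\in H_\infty$. On this set of values, the error is a Lipschitz function of $\Psi$ with constant $2^{\poly}$. Its $H_\infty$ norm is therefore less than $\beta$.
\end{proof}
\end{appendix}

\end{document}
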